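# ESTIMATION OF GENERIC SPARSE AND LOW-RANK COVARIANCE MATRICES FROM FEWER THAN k² QUADRATIC MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of an $n\times n$ covariance matrix with rank $r$ and $k$ nonzero rows from sub-Gaussian quadratic measurements. For a generic matrix of this kind, the trace-plus-$\ell_1$ theorem of Chen, Chi and Goldsmith asks for order $k^2r\log n$ measurements, and exploiting one structure alone takes order $\min\{k^2\log(en/k),\,nr\}$. We give a polynomial-time algorithm that needs only $O(kr+(k^2/r)\log n)$. This matches the degrees of freedom up to a constant once $r\ge\sqrt{k\log n}$. When $n\ge k^2$, we prove that, up to logarithms, low-degree tests need $k^2/r$ measurements and the trace-plus-$\ell_1$ program needs $k^2$. The algorithm is stable under noise and model error. It also has a universal guarantee that covers every matrix in the earlier theorem and drops that theorem's condition on the sign pattern.

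**Index Terms**— Quadratic Sampling, Sparse, Low-Rank, Thresholding, Low-Degree Lower Bounds

## 1. INTRODUCTION

Second-order statistics must often be learned from sensors that record only energy. The data then take the form

$$y_i=a_i^T\Sigma a_i+\eta_i,\qquad i=1,\dots,m,\tag{1}$$

where $\Sigma\in\mathbb R^{n\times n}$ is an unknown covariance matrix, the $a_i$ are known vectors and $\eta$ is noise. We are interested in matrices that are both sparse and of low rank. Two examples follow.

**Covariance Sketching:** Averaging $(a_i^Tx_t)^2$ along a data stream yields (1). If $r$ latent factors drive $k$ of the $n$ coordinates, then $\Sigma$ has both structures, and $m$ is the number of averages that must be stored.

**Sparse Phase Retrieval:** Intensity measurements of a $k$-sparse vector $x$ correspond to $\Sigma=xx^T$.

### 1.1. Contributions

Such matrices have about $kr$ degrees of freedom. Chen, Chi and Goldsmith [1] analyzed the program

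$$\min_{M\succeq0}\ \operatorname{tr}M+\lambda\|M\|_1\quad\text{subject to}\quad\sum_i|y_i-a_i^TMa_i|\le\epsilon.\tag{2}$$

Their guarantee exceeds $kr$ by a factor of up to $k\log n$. We narrow this gap with a different estimator, and close it for generic matrices of large rank. For the random model used in the experiment of [1], the comparison is as follows.

| Result | Order of $m$ | At $r=\sqrt k$, $n\ge k^2$, up to logarithms |
|---|---|---|
| Trace plus $\ell_1$ [1] | $k^2r\log n$ | $k^{5/2}$ |
| Better single structure [2] | $\min\{k^2\log(en/k),nr\}$ | $k^2$ |
| This paper | $kr+(k^2/r)\log n$ | $k^{3/2}$ |
| Degrees of freedom | $kr$ | $k^{3/2}$ |

The gain comes from positive semidefiniteness (PSD). The diagonal entries of a generic PSD matrix of rank $r$ are about $\sqrt r$ times larger than its other entries, so the support becomes easier to find as the rank grows.

Theorem 1 turns this observation into a guarantee under a deterministic condition on the matrix. The rate in the table is for a matrix chosen independently of the $a_i$. The second part of Theorem 1 is universal and contains the sample bound of [1]. Theorem 2 gives lower bounds.

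### 1.2. Related Work

The journal paper [2] proves recovery from $O(nr)$ measurements using rank alone, and from $O(k^2\log(en/k))$ using sparsity alone. We know of no better order for stable polynomial-time recovery of generic matrices from i.i.d. quadratic measurements. Limits of penalized programs appear in [3], [4], and tractable recovery near the degrees of freedom is posed as a question in [5]. Near-optimal rates are known for specially designed sensing vectors [6]. They are also known for peaked factors, with dense Gaussian measurement matrices [7] and in phase retrieval [8].

Several of our ingredients are borrowed. Pairing of measurements and the RIP-$\ell_2/\ell_1$ come from [1], [2]. Diagonal thresholding, followed by a second selection along estimated eigenvectors, comes from sparse PCA [9], [10]. The fit, merge and prune loop follows [11], [12], and truncated residuals are familiar from [13]. The low-degree calculation follows the framework of [14], [15]. What we add is an analysis whose support-finding cost falls with the rank and which needs no eigenvalue gap.

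### 1.3. Organization

Section 2 sets up the models, and Section 3 states the algorithm and the results. Sections 4 and 5 prove the two theorems. Section 6 concludes.

## 2. SIGNAL MODELS

For a matrix $A$, let $A_{T,T'}$ agree with $A$ on $T\times T'$ and vanish elsewhere, and put $A_{T\cdot}=A_{T,[n]}$. We write $\|A\|_1$ for the entrywise $\ell_1$ norm and $\|A\|_{(s)}$ for the $\ell_2$ norm of the $s$ entries of largest magnitude. The set $\operatorname{top}(A)$ indexes the $k$ rows of largest $\ell_2$ norm. For symmetric $A$, the matrix $[A]_r$ keeps the $r$ eigenvalues of largest magnitude. Ties are broken by fixed rules. Throughout, $1\le r\le k\le n$ and $n\ge2$.

### 2.1. Measurement Model

As in [1], the entries of the $a_i$ are i.i.d. and sub-Gaussian, with mean $0$, variance $1$ and fourth moment $\mu_4>1$. Put $N=\lfloor m/4\rfloor$ and, for $i\le N$,

$$B_i=a_{2i-1}a_{2i-1}^T-a_{2i}a_{2i}^T,\qquad z_i=y_{2i-1}-y_{2i},\qquad\mathcal B(M)=(\langle B_i,M\rangle)_{i\le N}.$$

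Define a second batch $B_i',z_i',\mathcal B'$ in the same way from the next $2N$ measurements. For $v\in\mathbb R^N$, let $\|v\|_{\rm av}=\|v\|_1/N$.

For symmetric $E$ and $H$, direct expansion gives

$$\mathbb E\langle B_i,E\rangle\langle B_i,H\rangle=2(\mu_4-1)\sum_jE_{jj}H_{jj}+4\sum_{j\ne l}E_{jl}H_{jl}.\tag{3}$$

Let $\tilde B_i$ be $B_i'$ with its diagonal divided by $2(\mu_4-1)$ and its other entries divided by $4$. Then $\mathbb E\tilde B_i=0$ and $\mathbb E[\langle B_i',E\rangle\tilde B_i]=E$.

### 2.2. Sparse and Low-Rank Covariance Structures

Write $\Sigma=X+\Sigma_c$. The main component $X$ is PSD, has rank at most $r$, and is supported on $\omega\times\omega$ for an unknown set $\omega$ of size $k$. The residual $\Sigma_c$ is any symmetric matrix.

For an integer $s\in[k,n^2]$ and numbers $\nu\ge1$ and $0\le\theta<1$, let $\mathcal C(s,\nu,\theta)$ be the class of such $X$ that satisfy

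$$\|X_{T,T}\|_F\le\theta\|X_{T\cdot}\|_F+\sqrt\nu\,\|X_{T\cdot}\|_{(s)}\qquad\text{for all }T\subseteq[n].\tag{4}$$

Think of $T$ as the coordinates not yet found. Condition (4) says that they reveal themselves through their covariance with the other coordinates or through $s$ large entries. Every $X$ lies in $\mathcal C(k^2,1,0)$, so the parameters grade the difficulty of a matrix and exclude none.

## 3. ALGORITHM AND THEORETICAL GUARANTEES

The algorithm takes $k,r,s,\nu$ as inputs and uses constants $\gamma,\tau,L$. It does not need the noise level. Let $\psi_t$ denote clipping to $[-t,t]$. Start from $S=\emptyset$ and run $\lfloor k\log_2(2k)\rfloor+1$ rounds of the following steps.

1. **Fit.** Let $\hat M$ minimize $\|z-\mathcal B(M)\|_{\rm av}+\gamma\operatorname{tr}(M)/\sqrt r$ over PSD matrices supported on $S\times S$. Set $M=[\hat M]_r$ and $\sigma=\|z-\mathcal B(M)\|_{\rm av}$.
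2. **Correct.** Set $Y=Y^{(\tau)}$ and $Y^\sharp=Y^{(\tau\sqrt\nu)}$, where
$$Y^{(t)}=M+\frac1N\sum_{i\le N}\psi_{t\sigma}\big(z_i'-\langle B_i',M\rangle\big)\tilde B_i.$$
3. **Seed.** For $u\ge0$, let $Y^\sharp_{>u}$ keep the entries of magnitude above $u$. Among the at most $n^2+1$ sets $\operatorname{top}(Y^\sharp_{>u})$, choose $J$ to minimize $\|Y^\sharp_{J^c\cdot}\|_{(s)}$. Set $T=S\cup J$.
4. **Grow.** Repeat $L$ times: let $P$ be the orthogonal projection onto the range of $[Y_{T,T}]_r$, and replace $T$ by $T\cup\operatorname{top}(YP)$.
5. **Prune.** Replace $S$ by $\operatorname{top}([Y_{T,T}]_r)$.

The output $\hat\Sigma$ is the fit $M$ with the smallest $\sigma$. The work consists of $O(k\log(2k))$ semidefinite programs over $k\times k$ matrices, together with polynomially many sorts and eigendecompositions. As in [1], we treat convex programs as solved exactly.

**Theorem 1.** *There are positive constants $\gamma,\tau,L,c,C$, depending only on $\theta$ and the entry distribution, and $c_\nu,C_\nu$, depending also on $\nu$, for which the following hold.*

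*(a) Fixed matrix. Fix $X\in\mathcal C(s,\nu,\theta)$, $\Sigma_c$ and $\eta$. If*

$$m\ge C\big(kr+\nu s\log(en^2/s)\big),\tag{5}$$

*then $\|\hat\Sigma-X\|_F\le C\xi$ with probability at least $1-e^{-cm/\nu}$, where*

$$\xi=\|\Sigma_c\|_F+\sqrt\nu\,\|\Sigma_c\|_{(s)}+\min\Big\{\frac{\|\eta\|_2}{\sqrt m},\ \frac{\sqrt\nu\,\|\eta\|_1}m\Big\}.$$

*(b) Universal recovery. If $m\ge C_\nu(kr+s\log(en^2/s))$, then with probability at least $1-e^{-c_\nu m}$ the bound $\|\hat\Sigma-X\|_F\le C_\nu\xi$ holds simultaneously for all $X\in\mathcal C(s,\nu,\theta)$, all $\Sigma_c$ and all $\eta$, where now*

$$\xi=\|\Sigma_c\|_F+\frac{\|\Sigma_c\|_1}{\sqrt s}+\frac{\|\eta\|_1}m.$$

In both parts, recovery is exact when $\Sigma_c=0$ and $\eta=0$. We now evaluate (4) in several cases. Write $X=U\Lambda U^T$, with orthonormal eigenvectors $u_1,\dots,u_r$ supported on $\omega$ and eigenvalues $\Lambda_i\ge0$.

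### 3.1. Worst-Case Analysis

Taking $s=k^2$ in part (b) recovers every $X$ from $O(k^2\log(en/k))$ measurements, which is the rate of [2].

To compare with [1], let $v_i$ be the restriction of $u_i$ to $T$. Then $\|X_{T\cdot}\|_F^2=\sum_i\Lambda_i^2\|v_i\|_2^2$, and Cauchy–Schwarz gives

$$\|X_{T,T}\|_1\le\sum_i\Lambda_i\sqrt k\,\|v_i\|_2\|u_i\|_1\le\Big(k\sum_i\|u_i\|_1^2\Big)^{1/2}\|X_{T\cdot}\|_F.$$

Every matrix satisfies $\|A\|_F\le\|A\|_{(s)}+\|A\|_1/(2\sqrt s)$. Indeed, if its $s$ largest entries have $\ell_1$ mass $h$, the others have squared norm at most $(h/s)(\|A\|_1-h)$. Hence

$$X\in\mathcal C(s,1,1/2)\quad\text{whenever}\quad s\ge\min\Big\{k^2,\ k\sum_i\|u_i\|_1^2\Big\}.\tag{6}$$

Choosing $s=\min\{n^2,\lceil2r/\lambda^2\rceil\}$ gives the following.

**Corollary 1.** *If $m\ge Cr\lambda^{-2}\log n$, then with probability at least $1-e^{-cm}$,*

$$\|\hat\Sigma-X\|_F\le C\Big(\|\Sigma_c\|_F+\frac{\lambda\|\Sigma_c\|_1}{\sqrt r}+\frac{\|\eta\|_1}m\Big)$$

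*for all $\Sigma_c$, all $\eta$ and all $X$ with $k\sum_i\|u_i\|_1^2\le2r/\lambda^2$.*

Theorem 1 of [1] has the same sample bound. It requires in addition that the negative part of $\operatorname{sign}(X)$ have spectral norm at most $1/(2\lambda)$.

The error bound printed in [1] is $Cr^{-1/2}(\|\Sigma_c\|_*+\lambda\|\Sigma_c\|_1+\epsilon/m)$. No estimator can have the factor $r^{-1/2}$ on all these terms. Take $X=\operatorname{diag}(I_r,0)$ and $X'=X+e_1e_1^T$, which are at distance $1$. Exact measurements of $X'$ are also measurements of $X$, either with $\Sigma_c=e_1e_1^T$ or with noise $\|\eta\|_1/m\approx1$.

### 3.2. Near-Optimal Estimation for Generic Models

Let $R_{jl}=X_{jl}/\sqrt{X_{jj}X_{ll}}$ be the correlation matrix of the nonzero coordinates of $X\neq0$, and put

$$\nu_X=\max_j\sum_lR_{jl}^2.$$

Since $R^2\preceq\|R\|R$, we have $\nu_X\le\|R\|\le k$. Moreover,

$$\|X_{T,T}\|_F^2\le\sum_{j,l\in T}R_{jl}^2\,\frac{X_{jj}^2+X_{ll}^2}2\le\nu_X\sum_{j\in T}X_{jj}^2.$$

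So $X\in\mathcal C(k,\nu,0)$ for all $\nu\ge\nu_X$. By Theorem 1(a), any fixed $X$ is therefore recovered from

$$m\ge C(kr+\nu_X\,k\log n)\tag{7}$$

measurements. The number $\nu_X$ does not depend on the variances of the coordinates, however unequal they are.

Now let $G\in\mathbb R^{n\times r}$ have independent standard Gaussian rows $g_j$ for $j\in\omega$, and zero rows elsewhere. The *Wishart model* $X=GG^T$ is the one simulated in [1]. The *projection model* is $X=G(G^TG)^{-1}G^T$.

**Corollary 2.** *Let $r\le k/2$, and draw $X$ from either model, independently of the $a_i$. With probability at least $1-Ce^{-ck}$, Theorem 1(a) applies with $s=k$, $\theta=0$ and $\nu=Ck/r$. In particular, noiseless recovery is exact with probability at least $1-Ce^{-ck}$ when*

$$m\ge C\Big(kr+\frac{k^2}r\log n\Big).$$

*Proof.* Write $X=G\Phi G^T$, and let $\kappa$ be the condition number of $\Phi$. The matrix $R$ is the Gram matrix of the normalized vectors $\Phi^{1/2}g_j$, so

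$$\|R\|\le\kappa\Big\|\sum_{j\in\omega}g_jg_j^T/\|g_j\|_2^2\Big\|.$$

The vectors $\sqrt r\,g_j/\|g_j\|_2$ are independent, centered, isotropic and sub-Gaussian. The matrix with these $k$ rows thus has norm at most $C\sqrt k$ with probability at least $1-2e^{-k}$ [16, Theorems 3.4.6 and 4.6.1]. Hence $\|R\|\le C\kappa k/r$.

The singular values of a $k\times r$ Gaussian matrix lie within $\sqrt r+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ [17]. Taking $u=\sqrt k/10$ gives $\kappa\le C$ in both models. ∎

The next result shows that neither term can be substantially lowered, the second within the class of low-degree tests. It also shows that no sharper analysis of (2) could give Corollary 2.

**Theorem 2.** *Let $r\le k/2$ and $n\ge k^2$. Let $\mathbb P$ be the law of the data when the $a_i$ are standard Gaussian, $\eta=0$, and $\Sigma=X$ follows the projection model with $\omega$ uniform. Let $\mathbb Q$ be the law with the same marginals under which $y$ is independent of the $a_i$.*

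*(a) If $m<r(k-r)$, every estimator recovers $X$ with probability zero.*

*(b) Let $f$ be a polynomial of degree at most $D$ in the $a_i$, whose coefficients are square-integrable functions of $y$. If $4(m+D)(r+D)\le k^2$, then*

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\big(e^{2(m+D)(r+D)/n}-1\big)\operatorname{Var}_{\mathbb Q}f.$$

*(c) If $1\le m\le ck^2/\log^4n$, then with probability at least $1-C/n$ there is no $\lambda\ge0$ for which $X$ solves (2).*

An exact estimator distinguishes $\mathbb P$ from $\mathbb Q$ by predicting one withheld measurement. By (b), polynomials of degree $D\le m$ cannot separate the two laws when $m=o(k^2/(r+D))$. This is the usual evidence of computational hardness [14]. It is not a lower bound against all polynomial-time algorithms.

### 3.3. Applications to Compressible Models and Sparse Phase Retrieval

Split $U=H+F$, where $H$ keeps the $p$ largest entries of each column, and suppose that $\|F\|_F\le1/4$. Since $X-H\Lambda H^T=H\Lambda F^T+F\Lambda U^T$,

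$$\|(X-H\Lambda H^T)_{T,T}\|_F\le\tfrac12\|U_{T\cdot}\Lambda\|_F=\tfrac12\|X_{T\cdot}\|_F.$$

The matrix $H\Lambda H^T$ has at most $rp^2$ nonzero entries. So $X\in\mathcal C(s,1,1/2)$ whenever $s\ge\min\{k^2,rp^2\}$. If the $l$th largest magnitude in each $u_i$ is $O(l^{-1/2-\delta})$, we may take $p=O(r^{1/(2\delta)})$.

Next let $X=xx^T$ with $\|x\|_2=1$, and suppose that $p$ entries of $x$ carry energy at least $\rho$. If $\|x_T\|_2^2\le1-\rho/2$, then $\|X_{T,T}\|_F\le\sqrt{1-\rho/2}\,\|X_{T\cdot}\|_F$. Otherwise $x_T$ has energy at least $\rho/2$ on those $p$ entries, so $\|X_{T\cdot}\|_{(p^2)}\ge\rho/2$. Thus $X\in\mathcal C(s,4/\rho^2,\sqrt{1-\rho/2})$ whenever $s\ge p^2$.

**Corollary 3.** *Fix $\delta>0$ and $\rho\in(0,1]$. The universal guarantee of Theorem 1(b) holds*

*(i) with $O(kr+(k+r^{1+1/\delta})\log n)$ measurements, for all $X$ whose eigenvectors decay as $O(l^{-1/2-\delta})$;*

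*(ii) with $O(k\log n)$ measurements, for all $X=xx^T$ such that the $\lceil\sqrt k\rceil$ largest entries of $x$ carry at least a fraction $\rho$ of its energy.*

The near-optimal rate in [1] needs decay $O(l^{-1})$ and, for $r>1$, a condition on the sign pattern. The class in (ii) is that of [8], where the guarantee is for one fixed signal and complex Gaussian vectors. For flat rank-one signals we gain nothing over [2].

## 4. PROOF OF THEOREM 1

We track the energy of the missing rows,

$$d(T)=\|X_{T^c\cdot}\|_F,\qquad\text{which satisfies}\qquad\|X-X_{T,T}\|_F\le\sqrt2\,d(T).$$

We show that each round halves $d(S)$ until it reaches the order of $\xi$. Choose $L$ with $((1+\theta)/2)^L\le1/12$. Let $\mathcal M_q$ be the set of matrices, symmetric or not, of rank at most $q$ that are supported on some $K\times K$ with $|K|\le(L+3)k$. Put

$$\|W\|_{\mathcal M}=\sup\{\langle W,H\rangle:\ H\in\mathcal M_{2r},\ \|H\|_F\le1\}.$$

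### 4.1. Concentration

We use three standard facts.

- **Hanson–Wright** [16, Theorem 6.2.1]. For $p\ge1$, the $L^p$ norms of $\langle B_i,H\rangle$ and $\langle\tilde B_i,H\rangle$ are at most $Cp\|H\|_F$.
- **Bernstein** [18, Theorem 2.10]. Let $Z_i$ be independent with $\sum_i\mathbb E|Z_i|^p\le\frac{p!}2vb^{p-2}$ for all integers $p\ge2$. Then $|\sum_i(Z_i-\mathbb EZ_i)|\le\sqrt{2vu}+bu$ with probability at least $1-2e^{-u}$.
- **Covering** [19, Lemma 3.1]. The $p\times p$ matrices of rank at most $q$ and unit Frobenius norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2p+1)q}$.

Nets are always taken separately on each support. Note that $k\log(en/k)\le s\log(en^2/s)$. A difference of two matrices of rank at most $q$ is a sum of two such matrices, neither of larger norm than the difference. So $1/4$-nets give finite sets $\mathcal H_1,\mathcal H_2$ of unit matrices such that, for all $W$,

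$$\|W\|_{\mathcal M}\le2\max_{H\in\mathcal H_1}|\langle W,H\rangle|,\qquad\|W\|_{(s)}\le2\max_{H\in\mathcal H_2}|\langle W,H\rangle|.\tag{8}$$

Their sizes obey $\log|\mathcal H_1|\le C(kr+k\log(en/k))$ and $\log|\mathcal H_2|\le Cs\log(en^2/s)$.

The first lemma is the RIP-$\ell_2/\ell_1$ of [2], in the form we need.

**Lemma 1.** *There are constants $\alpha,\beta>0$, depending only on the entry distribution, such that each fixed symmetric $H$ satisfies*

$$2\alpha\|H\|_F\le\|\mathcal B(H)\|_{\rm av}\le\tfrac\beta2\|H\|_F\tag{9}$$

*with probability at least $1-2e^{-cN}$. Put $q=\lceil16(1+\beta/\alpha)^2\rceil r$. If $N\ge C(kr+s\log(en^2/s))$, then with probability at least $1-e^{-cN}$,*

$$\alpha\|H\|_F\le\|\mathcal B(H)\|_{\rm av}\le\beta\|H\|_F\quad\text{for all symmetric }H\in\mathcal M_q,\tag{10}$$

$$\|\mathcal B(A)\|_{\rm av}\le\beta\big(\|A\|_F+\|A\|_1/\sqrt s\big)\quad\text{for all }A.\tag{11}$$

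*The same holds for $\mathcal B'$.*

*Proof.* Let $\|H\|_F=1$ and $x=\langle B_i,H\rangle$. By (3), Hanson–Wright and $\mathbb E|x|\ge(\mathbb Ex^2)^{3/2}/(\mathbb Ex^4)^{1/2}$, the mean $\mathbb E|x|$ lies between two positive constants. Bernstein's inequality gives (9). Its upper bound extends to nonsymmetric $H$, because $\mathcal B$ sees only the symmetric part.

Apply (9) on an $\varepsilon$-net of the symmetric unit matrices in $\mathcal M_q$, with $\varepsilon=\alpha/(2\beta)\le1/4$. The supremum $b$ of $\|\mathcal B(H)\|_{\rm av}$ over these matrices obeys $b\le\beta/2+2\varepsilon b$, so $b\le\beta$. The infimum is at least $2\alpha-2\varepsilon\beta=\alpha$.

The same argument gives the upper bound $\beta$ on $s$-sparse unit matrices. Splitting $A$ into blocks of $s$ entries of decreasing magnitude then gives (11). ∎

**Lemma 2.** *Fix $t\ge1$, a symmetric $E$ with $\|E\|_F\le4/\alpha$, a matrix $H$ with $\|H\|_F\le1$, and $e\in\mathbb R^N$ with $\frac1N\sum_i\psi_t(e_i)^2\le1$. With probability at least $1-2e^{-N/t^2}$,*

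$$\Big|\frac1N\sum_i\psi_t(\langle B_i',E\rangle+e_i)\langle\tilde B_i,H\rangle-\langle E,H\rangle\Big|\le\frac Ct.$$

*Proof.* Put $x_i=\langle B_i',E\rangle$, $h_i=\langle\tilde B_i,H\rangle$ and $Z_i=\psi_t(x_i+e_i)h_i$. For real $x$ and $e$,

$$|\psi_t(x+e)-\psi_t(e)-x|\le|x|\,\mathbf 1\{|x|+|e|>t\}\le\frac{|x|\,(|x|+|\psi_t(e)|)}t.$$

Since $\mathbb Eh_i=0$ and $\mathbb Ex_ih_i=\langle E,H\rangle$, it follows that

$$|\mathbb EZ_i-\langle E,H\rangle|\le C(1+|\psi_t(e_i)|)/t.$$

The average bias is therefore at most $C/t$.

Also $|\psi_t(x+e)|\le\min\{t,|x|+|\psi_t(e)|\}$. For $p\ge2$ this gives

$$\mathbb E|Z_i|^p\le2t^{p-2}\,\mathbb E\big[(x_i^2+\psi_t(e_i)^2)|h_i|^p\big]\le C^pp!\,t^{p-2}\big(1+\psi_t(e_i)^2\big).$$

Apply Bernstein's inequality with $v=CN$, $b=Ct$ and $u=N/t^2$. ∎

### 4.2. One Round

The next two lemmas are deterministic. Set $\gamma=\alpha/4$ and $\zeta=\|z-\mathcal B(X)\|_{\rm av}$.

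**Lemma 3.** *If (10) holds, then for every $|S|\le k$ the fit satisfies*

$$d(S)\le\|M-X\|_F\le C(d(S)+\zeta),\qquad\alpha\|M-X\|_F-\zeta\le\sigma\le\beta\|M-X\|_F+\zeta.$$

*Proof.* The first inequality holds because $M$ vanishes outside the rows in $S$. The bounds on $\sigma$ follow from (10).

Put $\Delta=\hat M-X_{S,S}$ and $\zeta_S=\|z-\mathcal B(X_{S,S})\|_{\rm av}$. By (10), $\zeta_S\le\zeta+\sqrt2\beta d(S)$. Comparing $\hat M$ with the feasible point $X_{S,S}$ gives

$$\|\mathcal B(\Delta)\|_{\rm av}+\gamma\operatorname{tr}(\Delta)/\sqrt r\le2\zeta_S.$$

Since $\hat M\succeq0$, the matrix $\Delta$ has at most $r$ negative eigenvalues. Thus $\|\Delta\|_*\le\operatorname{tr}\Delta+2\sqrt r\|\Delta\|_F$, and

$$\|\mathcal B(\Delta)\|_{\rm av}+\gamma\|\Delta\|_*/\sqrt r\le2\zeta_S+\tfrac\alpha2\|\Delta\|_F.$$

Split $\Delta=\sum_j\Delta_j$ into blocks of $q$ eigenvalues of decreasing magnitude. Then $\sum_{j\ge2}\|\Delta_j\|_F\le\|\Delta\|_*/\sqrt q$. By (10) and the choice of $q$,

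$$\|\mathcal B(\Delta)\|_{\rm av}\ge\alpha\|\Delta\|_F-(\alpha+\beta)\|\Delta\|_*/\sqrt q\ge\alpha\|\Delta\|_F-\gamma\|\Delta\|_*/\sqrt r.$$

Hence $\|\Delta\|_F\le4\zeta_S/\alpha$. Finally, $M$ is a best rank-$r$ approximation of $\hat M$, so $\|M-X\|_F\le2\|\Delta\|_F+\sqrt2\,d(S)$. ∎

The following lemma is the key step. The factor $\sqrt\nu$ multiplies only the error on $s$-sparse matrices. This is why $\nu$ does not multiply $kr$ in (5).

**Lemma 4.** *Let $X\in\mathcal C(s,\nu,\theta)$, $w=\|Y-X\|_{\mathcal M}$ and $w^\sharp=\|Y^\sharp-X\|_{(s)}$. The set $S^+$ produced by Steps 3–5 satisfies*

$$d(S^+)\le\tfrac14d(S)+C_\theta\,(w+\sqrt\nu\,w^\sharp).$$

*Proof.* We first record three facts.

Suppose $A'$ vanishes outside the rows in $\omega$, and let $I=\operatorname{top}(A)$. Then $\|A_{(\omega\setminus I)\cdot}\|_F\le\|A_{(I\setminus\omega)\cdot}\|_F$, and the triangle inequality gives

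$$\|A'_{I^c\cdot}\|_F\le2\|(A-A')_{(\omega\cup I)\cdot}\|_F.\tag{12}$$

Every set $T$ in the algorithm has size at most $(L+2)k$. For $Z=[Y_{T,T}]_r$, expanding $\|Z-Y_{T,T}\|_F^2\le\|X_{T,T}-Y_{T,T}\|_F^2$ gives $\|Z-X_{T,T}\|_F^2\le2\langle Y-X,Z-X_{T,T}\rangle$. Hence

$$\|Z-X_{T,T}\|_F\le2w.\tag{13}$$

For orthogonal projections $P_1,P_2$, positivity of $X$ and Cauchy–Schwarz give

$$\|P_1XP_2\|_F^2=\langle X^{1/2}P_1X^{1/2},X^{1/2}P_2X^{1/2}\rangle\le\|P_1XP_1\|_F\|P_2XP_2\|_F.\tag{14}$$

*Seed.* Take $u=w^\sharp/\sqrt s$, $A=Y^\sharp_{>u}$ and $I=\operatorname{top}(A)$. Since $\|Y^\sharp_{\omega^c\cdot}\|_{(s)}\le w^\sharp$, the matrix $A_{\omega^c\cdot}$ has fewer than $s$ nonzero entries. So $\|A_{I^c\cdot}\|_F\le\|A_{\omega^c\cdot}\|_F\le w^\sharp$, and

$$\|Y^\sharp_{I^c\cdot}\|_{(s)}\le w^\sharp+\sqrt s\,u=2w^\sharp.$$

The chosen set $J$ does at least as well as $I$. Therefore $\|X_{T^c\cdot}\|_{(s)}\le3w^\sharp$ for every $T\supseteq J$.

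*Grow.* Consider one update $T^+=T\cup\operatorname{top}(YP)$, and put $F=(T^+)^c$. Let $\Pi_T$ be the coordinate projection onto $T$. Then $P'=\Pi_T-P$ is an orthogonal projection, and

$$X_{F\cdot}=X_{F\cdot}P+X_{F\cdot}P'+X_{F,T^c}.$$

We bound the three terms in turn.

- Apply (12) to $YP$ and $XP$. The matrix $H$ on its right side is an orthogonal projection of $Y-X$ and lies in $\mathcal M_r$. So $\|H\|_F^2=\langle Y-X,H\rangle\le w\|H\|_F$, which gives $\|X_{F\cdot}P\|_F\le2w$.
- Since $P'ZP'=0$, (13) gives $\|P'XP'\|_F\le2w$. By (14), $\|X_{F\cdot}P'\|_F^2\le2w\|X_{F,F}\|_F\le2w\,d(T)$.
- Since $F\subseteq T^c$, condition (4) gives $\|X_{F,T^c}\|_F\le\theta d(T)+3\sqrt\nu\,w^\sharp$.

Using $\sqrt{2wd}\le\frac{1-\theta}2d+\frac w{1-\theta}$, we obtain

$$d(T^+)\le\frac{1+\theta}2\,d(T)+\Big(2+\frac1{1-\theta}\Big)w+3\sqrt\nu\,w^\sharp.$$

After $L$ updates, $d(T)\le d(S)/12+C_\theta'(w+\sqrt\nu\,w^\sharp)$.

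*Prune.* Apply (12) and (13) with the final $T$. They give $d(S^+)\le2\|Z-X\|_F\le4w+2\sqrt2\,d(T)$. Since $2\sqrt2/12<1/4$, the lemma follows. ∎

### 4.3. Completing the Proof

Let $\xi$ be as in the part of the theorem being proved. Assume (10) and (11) for $\mathcal B$. In part (a), also assume (9) for $H=\Sigma_c$. In part (b), also assume (10) and (11) for $\mathcal B'$. These events fail with probability at most $Ce^{-cN}$. In both parts they give $\zeta\le C_0\xi$ for a constant $C_0$.

Call a set $S$ with $|S|\le k$ *far* if $d(S)>C_*\xi$. The constant $C_*\ge\max\{1,2C_0/\alpha\}$ will be chosen after $\tau\ge1$. For far $S$, Lemma 3 and $\|\Sigma_c\|_F\le\xi$ give

$$0<\sigma\le Cd(S),\qquad\|X-M\|_F\le\frac{2\sigma}\alpha,\qquad\|\Sigma-M\|_F\le\frac{4\sigma}\alpha,\qquad\frac\xi\sigma\le\frac2{\alpha C_*}.\tag{15}$$

We claim that, with the stated probability, every far $S$ satisfies

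$$w+\sqrt\nu\,w^\sharp\le C_1\sigma/\tau+\xi,\tag{16}$$

where $C_1$ does not depend on $\tau$, $\nu$ or $C_*$. Below, $t\in\{\tau,\tau\sqrt\nu\}$.

*The claim in part (a).* Condition on the first batch. Since $\Sigma$ and $\eta$ are fixed, $M$ and $\sigma$ are then functions of $S$ alone. There are at most $(en/k)^k$ choices of $S$.

For a far $S$, put $E=(\Sigma-M)/\sigma$ and $e=(z'-\mathcal B'(\Sigma))/\sigma$. The entries of $\sigma e$ are differences of entries of $\eta$, so $e$ does not depend on the second batch of vectors. As $N\ge m/8$,

$$\frac1N\sum_i\psi_t(e_i)^2\le\min\Big\{\frac{16\|\eta\|_2^2}{m\sigma^2},\ \frac{8\tau\sqrt\nu\,\|\eta\|_1}{m\sigma}\Big\}.$$

By (15), this is at most $1$ if $C_*\ge16\tau/\alpha$.

Apply Lemma 2 with $t=\tau$ on $\mathcal H_1$ and with $t=\tau\sqrt\nu$ on $\mathcal H_2$, for all far $S$. Under (5), the total failure probability is at most

$$2(en/k)^k\big(|\mathcal H_1|e^{-N/\tau^2}+|\mathcal H_2|e^{-N/(\nu\tau^2)}\big)\le e^{-cm/\nu}.$$

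By (8), $\|Y-\Sigma\|_{\mathcal M}\le C\sigma/\tau$ and $\|Y^\sharp-\Sigma\|_{(s)}\le C\sigma/(\tau\sqrt\nu)$. Adding the contribution of $\Sigma_c$ gives (16).

*The claim in part (b).* Put $\varepsilon=(\tau\sqrt\nu)^{-3}$. Let $\mathcal E$ be an $\varepsilon$-net of the symmetric matrices in $\mathcal M_{2r}$ of norm at most $4/\alpha$. Then $\log|\mathcal E|\le C_\nu(kr+k\log(en/k))$.

For $H\in\mathcal H_1\cup\mathcal H_2$, write $h_i=\langle\tilde B_i,H\rangle$. We have $\mathbb E(|h_i|-t^2)_+\le\mathbb Eh_i^2/t^2$. Bernstein's inequality then gives

$$\frac1N\sum_i(|h_i|-t^2)_+\le C/t^2\tag{17}$$

with probability at least $1-2e^{-N/t^4}$. By a union bound, with probability at least $1-e^{-c_\nu m}$, both (17) and the conclusion of Lemma 2 with $e=0$ hold for all $E_0\in\mathcal E$, all these $H$ and both values of $t$. This event does not involve $X$, $\Sigma_c$ or $\eta$.

Now take any $X,\Sigma_c,\eta$ and any far $S$. Put $E=(X-M)/\sigma$ and $v=(z'-\mathcal B'(M))/\sigma$. Let $E_0\in\mathcal E$ approximate $E$, and put $v^0=\mathcal B'(E_0)$. If $C_*\ge2/(\alpha\varepsilon)$, then (10), (11) and (15) give

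$$\|v-v^0\|_{\rm av}\le\beta\varepsilon+C\xi/\sigma\le C\varepsilon.$$

For each $i$,

$$|\psi_t(v_i)-\psi_t(v_i^0)|\,|h_i|\le t^2|v_i-v_i^0|+2t(|h_i|-t^2)_+.$$

Average over $i$, and use (17), Lemma 2 and $\|E-E_0\|_F\le\varepsilon\le t^{-3}$. This yields $|\langle Y^{(t)}-X,H\rangle|\le C\sigma/t$. Now (8) gives (16).

*Termination.* By Lemma 4, (15) and (16), every far $S$ satisfies

$$d(S^+)\le\Big(\frac14+\frac C\tau+\frac C{C_*}\Big)d(S).$$

Choose $\tau$, and then $C_*$, so large that this factor is at most $1/2$. Only in part (b) does $C_*$ depend on $\nu$.

A positive value of $d(S)$ lies in $[\rho,\sqrt k\rho]$, where $\rho$ is the norm of the largest row of $X$ outside $S$. There are at most $k$ such intervals. Each contains at most $1+\frac12\log_2k$ terms of a sequence that at least halves at every step. So the sets used in the $\lfloor k\log_2(2k)\rfloor+1$ rounds cannot all be far.

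Some round therefore has $d(S)\le C_*\xi$, and hence $\sigma\le CC_*\xi$ by Lemma 3. The output has no larger residual. Lemma 3 then gives $\alpha\|\hat\Sigma-X\|_F\le CC_*\xi+\zeta$, which proves both parts. ∎

## 5. PROOF OF THEOREM 2

Write $X=UU^T$, where $U$ is a uniformly random orthonormal $r$-frame in $\mathbb R^\omega$. The $y_i$ are independent $\chi_r^2$ variables.

**(a)** Fix $\omega$ and the $a_i$. The map $X\mapsto y$ is analytic on a Grassmannian of dimension $r(k-r)>m$. Outside a null set it has constant rank, so in local coordinates it is a projection with fibers of positive dimension. An estimator is correct at no more than one point of each fiber. By Fubini's theorem, it is correct only on a null set.

**(b)** Let $h_j$ be the orthonormal Hermite polynomials. For unit vectors $u,v$ and standard Gaussian $a$, they satisfy

$$\mathbb E\,h_j(\langle u,a\rangle)h_l(\langle v,a\rangle)=\delta_{jl}\langle u,v\rangle^j.$$

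Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^r$, and define

$$\phi_j^U(a)=(\mathbb E\vartheta_1^{2j})^{-1/2}\,\mathbb E_\vartheta h_{2j}(\langle U\vartheta,a\rangle).$$

This function lies in the span of the Hermite polynomials of total degree exactly $2j$. For a second frame $V$, the identity above gives

$$\mathbb E_a\phi_j^U(a)\phi_j^V(a)=\mathbb E_\vartheta\,g^j,\qquad g=\|V^TU\vartheta\|_2^2.\tag{18}$$

In particular, the $\phi_j^U$ are orthonormal. By rotation invariance, $\phi_j^U(a)=\ell_j(\|U^Ta\|_2^2)$ for a polynomial $\ell_j$ of degree $j$. Up to sign, the $\ell_j$ are therefore the normalized Laguerre polynomials, which form a basis of $L^2(\chi_r^2)$.

Products of Hermite polynomials in the $a_i$ with $\prod_i\ell_{j_i}(y_i)$ form an orthonormal basis of $L^2(\mathbb Q)$. Let $\Gamma$ be the sum of the squared $\mathbb P$-means of the basis elements of degree at most $D$ in the $a_i$. Expanding $f$ and applying Cauchy–Schwarz gives

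$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le(\Gamma-1)\operatorname{Var}_{\mathbb Q}f.$$

Termwise integration is valid because only finitely many Hermite polynomials occur and the two laws have the same marginals.

Given $U$, the means in question are products of Hermite coefficients of the $\phi_{j_i}^U$. Let $V$ be an independent copy of $U$, with its own support $\omega'$. Parseval's identity, (18) and Hölder's inequality give

$$\Gamma=\mathbb E_{U,V}\sum_{j_1+\dots+j_m\le D/2}\ \prod_i\mathbb E_\vartheta g^{j_i}\le\sum_{j\le D/2}\binom{m+j-1}j\mathbb Eg^j.$$

Condition on $t=|\omega\cap\omega'|$. Projecting $U\vartheta$ first onto $\mathbb R^{\omega'}$ and then onto the range of $V$ shows that $g$ is a product of independent $\mathrm{Beta}(\frac t2,\frac{k-t}2)$ and $\mathrm{Beta}(\frac r2,\frac{k-r}2)$ variables. The first is constant if $t\in\{0,k\}$. In terms of rising factorials, for $j\le D/2$,

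$$\mathbb E[g^j\mid t]=\frac{(t/2)_j\,(r/2)_j}{(k/2)_j^2}\le(t/2)_j\Big(\frac{2(r+D)}{k^2}\Big)^j.$$

Put $x=2(m+D)(r+D)/k^2\le1/2$. Then

$$\Gamma\le\mathbb E\sum_{j\ge0}\frac{(t/2)_j}{j!}x^j=\mathbb E(1-x)^{-t/2}\le\mathbb E(1+x)^t\le(1+xk/n)^k\le e^{xk^2/n}.$$

The next-to-last step expands $(1+x)^t$ over subsets $I\subseteq\omega$ and uses $\Pr(I\subseteq\omega')\le(k/n)^{|I|}$.

**(c)** We construct a feasible matrix with smaller trace and smaller $\ell_1$ norm than $X$. The hypotheses give $k\ge c^{-1/2}\log^2n$ and $m\le cn/\log^4n$.

Let $A$ be the matrix with rows $a_i^T$, and let $A^+$ be its pseudoinverse. Put $b=C_2\sqrt r\log n$ for a large absolute constant $C_2$. With probability at least $1-C/n$, for all $i,j,l$,

$$|y_i-r|\le\frac b2,\qquad r\Big|\frac{\|a_i\|_2^2}n-1\Big|\le\frac b2,\qquad\Big|\Big(X-\frac rk\Pi_\omega\Big)_{jl}\Big|\le\frac bk,\qquad\|A^+\|^2\le\frac4n.$$

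The first two bounds are Bernstein's inequality for $\chi^2$ variables. The third follows from the same inequality and polarization: for a unit $u\in\mathbb R^\omega$, the variable $u^TXu$ has the law of the sum of the first $r$ of $k$ squared Gaussians, divided by the sum of all $k$. The fourth is the Gaussian singular value bound quoted in Corollary 2.

Since $\langle X,X-\frac rk\Pi_\omega\rangle=r-r^2/k\ge r/2$, the third bound gives

$$\|X\|_1\ge\frac{rk}{2b}=\frac{k\sqrt r}{2C_2\log n}.$$

Put $\mu=(r-b)_+/n$ and $v_i=y_i-\mu\|a_i\|_2^2$. The first two bounds and $y_i\ge0$ give $0\le v_i\le2b$. Hence

$$M=\mu I_n+A^+\operatorname{diag}(v)(A^+)^T$$

is PSD. It satisfies $a_i^TMa_i=y_i$ for all $i$, because $AA^+=I_m$ almost surely. If $c$ is small enough, then

$$\operatorname{tr}M\le(r-b)_++8mb/n<r=\operatorname{tr}X.$$

Using $\|\cdot\|_1\le n\|\cdot\|_F$ on the second term of $M$, we also have

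$$\|M\|_1\le r+8b\sqrt m\le\big(c^{1/4}+8C_2\sqrt c\big)\frac{k\sqrt r}{\log n}<\|X\|_1.$$

Thus $X$ does not solve (2) for any $\lambda\ge0$. ∎

## 6. CONCLUSIONS

A generic covariance matrix with rank $r$ and $k$ nonzero rows can be recovered stably, in polynomial time, from $O(kr+(k^2/r)\log n)$ quadratic measurements. For $r\ge\sqrt{k\log n}$, no estimator does better by more than a constant factor. For smaller ranks and $n\ge k^2$, the rate agrees up to logarithms with a low-degree lower bound. The same algorithm gives universal recovery on a larger class of matrices than [1]. We have not lowered the worst-case rate $k^2\log(en/k)$ over all matrices, and the correct logarithmic factor at small rank remains open.
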